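\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Self-Focusing and the Retrieval of Arbitrarily Long Sequences in Non-reciprocal Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Asymmetric Hebbian couplings are widely thought unable to carry an asynchronous Hopfield network through a long sequence without delays, because the state spreads over more and more consecutive patterns. We prove that for unbiased binary patterns the spreading stops. In the mean-field dynamics of an infinite sequence, at every positive temperature below the critical one, a nonzero, nonnegative, single-peaked overlap profile stays single-peaked and its height stays bounded away from zero. If the forward coupling is at least as strong as the symmetric one, the peak visits the patterns one by one with bounded waiting times. If, in addition, the temperature is at least two thirds of the critical one, this motion survives thermal noise and extensive load. A network of $N$ Glauber spins storing up to $\alpha_0N$ patterns then retrieves a cued cycle in order for a time $e^{cN}$, provided the cycle is longer than a constant. Retrieval means that each pattern in turn has the largest overlap by a margin independent of $N$; the overlap need not be close to one. In mean field, the effect is absent for Gaussian patterns and, near the critical temperature, for short cycles.

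\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\noindent\rule{\textwidth}{1pt}

\section{Introduction}
\label{sec:intro}
The Hopfield model \cite{hopfield} stores binary patterns $\xi^\mu$ in the couplings of $N$ spins. To make one memory lead to the next, the Hebbian term can be supplemented by a non-reciprocal one \cite{hopfield,amari},
\begin{equation}
J_{ij}=\frac{\lambda_+}{N}\sum_{\mu}\xi_i^\mu\xi_j^\mu+\frac{\lambda}{N}\sum_{\mu}\xi_i^{\mu+1}\xi_j^\mu .
\label{eq:J}
\end{equation}
With synchronous updates this works well, and a generating functional calculation gives a capacity of about $0.269N$ patterns for $\lambda_+=0$ \cite{during}. Gene networks and neural circuits, however, have no global clock. Under asynchronous updates some spins run ahead of others, and the state becomes a mixture of consecutive patterns.

The usual conclusion is that long sequences are then lost. Hopfield could generate only very short ones, and the standard account allows cycles only when the number of patterns is very small compared with $N$ \cite{hertz,nishimori}. Many modifications have been designed to avoid the problem. They include delayed synapses \cite{sompolinsky,kleinfeld}, sparse patterns with additional inhibition \cite{buhmann}, slowly modulated interactions \cite{herron}, and a second population of spins that supplies inertia \cite{gokmen}. The last two works start from the failure of Eq.~\eqref{eq:J}. Recent rigorous constructions of long cycles use other couplings and synchronous updates \cite{kumar}, and a recent dynamical mean-field theory treats extensively many attractors built from a few patterns each \cite{aguilera}.

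Motivated by multi-step biological programs such as the cell cycle, Xue, Maghrebi, Mias and Piermarocchi \cite{xue} analyzed a non-reciprocal network with two memories. They found paramagnetic, static and cyclic phases, and characterized the critical lines bounding the cyclic one. They also pointed to the deterioration of sequence recovery with the number of patterns as the limitation of the many-pattern model in Eq.~\eqref{eq:J}.

Here, we show that Eq.~\eqref{eq:J}, unmodified, has a phase in which arbitrarily long sequences are retrieved asynchronously. Asynchrony acts on the overlaps as a diffusion along the sequence. When the profile is wide, binary patterns give a slightly larger gain to the larger overlaps, because their fourth cumulant is negative. For a profile of width $W$, diffusion acts at rate $W^{-2}$, while the excess gain is of order $W^{-1}$. A very wide profile should therefore contract. Theorem~\ref{thm:mf} proves that spreading is arrested in the mean-field dynamics at all positive subcritical temperatures. Theorem~\ref{thm:net} proves linear capacity and exponentially long retrieval for the spin system, at subcritical temperatures down to two thirds of the critical one. The mechanism is absent for Gaussian patterns, whose overlaps all share one gain, as in the rate networks of Ref.~\cite{gillett}. Its closest static relative is the localized overlap profile of networks with symmetric couplings between consecutive patterns \cite{griniasty}.

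In Sect.~\ref{sec:model} we define the model, state the results and show that the order of the patterns is respected. Sect.~\ref{sec:focus} proves self-focusing and propagation. Sect.~\ref{sec:stab} shows that the moving profile is stable under small forcing, and Sect.~\ref{sec:glauber} applies this to the Glauber dynamics. Sect.~\ref{sec:concl} discusses what remains open.

\section{Sequence-storing Hopfield networks}
\label{sec:model}
We store $p$ patterns with independent uniform entries $\xi_i^\mu=\pm1$. They are arranged in one or more disjoint cycles, and $\mu+1$ denotes the successor of $\mu$. The couplings are given by Eq.~\eqref{eq:J} for $i\ne j$, with $J_{ii}=0$, $\lambda_+\ge0$ and $\lambda>0$. Each spin is independently selected at rate one and redrawn with mean $\tanh(\beta\sum_jJ_{ij}\sigma_j)$, where $0<\beta<\infty$. The overlaps are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$. We set
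\[
a=\beta\lambda_+,\qquad b=\beta\lambda,\qquad \Lambda=a+b,\qquad \theta=b/\Lambda .
\]
The critical temperature corresponds to $\Lambda=1$.

\subsection{Mean field dynamics and main results}
Let $(Sm)_\mu=m_{\mu-1}$ and $A=a+bS$. The mean-field equations \cite{coolen} are
\begin{equation}
\dot m=-m+\Phi(h),\qquad h=Am,\qquad \Phi_\mu(h)=\E[\xi^\mu\tanh Z],\qquad Z=\sum_\nu\xi^\nu h_\nu ,
\label{eq:mf}
\end{equation}
where the $\xi^\nu$ are independent signs. We write $\|\cdot\|$ for the $\ell^2$ norm. By Bessel's inequality, $\Phi$ is $1$-Lipschitz and $\|\Phi\|\le1$. Thus Eq.~\eqref{eq:mf} is well posed for an infinite sequence, $m\in\ell^2(\Z)$, and preserves the unit ball. It describes the network on bounded time intervals when the cycle is long and $p/N$ is small (Sect.~\ref{sec:glauber}).

Let $\cU$ be the set of nonnegative $m\in\ell^2(\Z)$ with $\|m\|\le1$ that are unimodal, that is, nondecreasing and then nonincreasing. It contains the cues $qe_0$, $0<q\le1$, where $e_0$ is the unit vector of pattern $0$. The \emph{leader} $X$ is the first index at which $m$ is maximal.

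\begin{theorem}\label{thm:mf}
Let $\Lambda>1$. There is $c_*=c_*(a,b)>0$ such that every solution of Eq.~\eqref{eq:mf} with $0\ne m(0)\in\cU$ has the following properties.
\begin{enumerate}
\item[(i)] It stays in $\cU$, and for $t>0$ its leader moves only by steps $X\to X+1$.
\item[(ii)] The largest overlap is always positive, and is at least $c_*$ for all sufficiently large $t$.
\item[(iii)] If $a\le\max(1,b)$, the leader makes infinitely many steps, with bounded waiting times.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:net}
Let $1<\Lambda\le3/2$, $a\le1$ and $0<q\le1$. There are positive constants $\alpha_0,p_0,c,C$, depending only on $a,b,q$, such that the following holds for all large $N$. Suppose that $p\le\alpha_0N$ and that pattern $0$ lies on a cycle of length at least $p_0$. Start from $\xi^0$ with each spin flipped independently with probability $(1-q)/2$. Then, with probability at least $1-e^{-cN}$ over the patterns, cue and dynamics, there are times $t_k$, with $t_0\le1$ and $c\le t_{k+1}-t_k\le C$, such that for all $0\le k\le e^{cN}$
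\[
m_k(t_k)\ge c+\max_{\mu\ne k}|m_\mu(t_k)| .
\]
Throughout $[t_k,t_{k+1}]$, the largest overlap is at least $c$ and is attained only at $k$ or $k+1$. Pattern indices are read around the cycle.
\end{theorem}

The conditions on $a$ in both theorems hold whenever $\lambda\ge\lambda_+$. In Theorem~\ref{thm:net}, all the patterns may lie on a single cycle.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $a,b$ and on parameters explicitly fixed. Differential inequalities for suprema refer to upper right derivatives.

\subsection{Nonlinear gain}
The gain of a pattern with vanishing field is $g=\E\sech^2Z$. Define
\[
\kappa=\Lambda g-1,\qquad n=\Lambda(\Phi-gh),\qquad w=-\frac\Lambda3\,\E(\sech^2)''(Z).
\]

\begin{lemma}\label{lem:gain}
Let $\|h\|\le2\Lambda$.
\begin{enumerate}
\item[(a)] $\Phi_\mu-\Phi_\nu=G_{\mu\nu}(h_\mu-h_\nu)$, where $c\le G_{\mu\nu}\le1$ and $|G_{\mu\nu}-g|\le C(h_\mu^2+h_\nu^2)$. The same holds with $(\Phi_\nu,h_\nu)$ replaced by $(0,0)$, and $c\le g\le1$.
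\item[(b)] $n_\mu=wh_\mu^3+O(|h_\mu|^5)$.
\item[(c)] If $x=\tanh h_\mu>0$, there is a random variable $Y\in[0,1]$ with $\Phi_\mu=x\,\E Y$ and $g=\E[(1+x^2)Y-2x^2Y^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z'$ be $Z$ without the terms $\mu,\nu$, and let $\psi(s)=\E\sech^2(Z'+s)$. This function is even and has bounded derivatives. By Chebyshev's inequality it is bounded below on bounded sets. Averaging over $\xi^\mu,\xi^\nu$ shows that $G_{\mu\nu}$ is the mean of $\psi$ over $|s|\le|h_\mu-h_\nu|$, and that $g$ is the mean of the two values $\psi(h_\mu\pm h_\nu)$. Both equal $\psi(0)+O(h_\mu^2+h_\nu^2)$. For the pair $(0,0)$, add a dummy pattern with zero field.

(b) Now remove only the term $\mu$. Then $\Phi_\mu=\int_0^{h_\mu}\psi$ and $g=\psi(h_\mu)$, so $\Phi_\mu-gh_\mu=-\psi''(0)h_\mu^3/3+O(|h_\mu|^5)$. Also $\psi''(0)=\E(\sech^2)''(Z)+O(h_\mu^2)$.

(c) With $Z'$ as in (b), put $T_\pm=\tanh(Z'\pm h_\mu)$ and
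\[
Y=\frac{T_+-T_-}{2x}=\frac{1-\tanh^2Z'}{1-x^2\tanh^2Z'} .
\]
The subtraction formula for $\tanh$ gives $1-T_+T_-=(1+x^2)Y$. Finally, $g=\E[1-T_+T_--(T_+-T_-)^2/2]$.
\end{proof}

With $D=1-S$, Eq.~\eqref{eq:mf} reads $\dot m=\kappa m-bgDm+n/\Lambda$. Let $\Gamma(t)=\int_0^t\kappa$, and let $\Pi_{s,t}$ be convolution with the Poisson law of mean $b\int_s^tg$. Then
\begin{equation}
m(t)=e^{\Gamma(t)}\Pi_{0,t}m(0)+\frac1\Lambda\int_0^te^{\Gamma(t)-\Gamma(s)}\Pi_{s,t}n(s)\,ds .
\label{eq:duh}
\end{equation}
The first term describes the spreading caused by asynchrony.

\subsection{Order of retrieval}
By Lemma~\ref{lem:gain}(a), the slopes $d=Dm$ obey
\begin{equation}
\dot d_j=-d_j+G_j(ad_j+bd_{j-1}),\qquad G_j=G_{j,j-1}>0 .
\label{eq:d}
\end{equation}
Equations of this type do not create sign changes \cite{mallet}. We need a quantitative version of this fact. The quantity
\[
v=\sup_{\mu<\nu}\min(-d_\mu,d_\nu)\ge0
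\]
vanishes for a nonnegative $m\in\ell^2(\Z)$ exactly when $m$ is unimodal.

\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] Along a solution with $\|m\|\le2$, whenever $v>0$ there are a site $j$ and a sign $s$ with
\[
sd_j=v,\qquad sd_{j-1}\le v,\qquad \dot v\le-v+G_j(av+bsd_{j-1}).
\]
\item[(b)] The set $\cU$ is invariant. If a solution starting in $\cU$ has $d_j(t)=0$ and $d_{j-1}(t)\le0$ at some $t>0$, then $m_\mu(t)=0$ for all $\mu\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Locally in time, the supremum is a maximum over finitely many pairs. For a maximizing pair $(\mu,\nu)$, one of the choices $(j,s)=(\mu,-1)$ and $(\nu,1)$ satisfies the first two conditions. Otherwise there would be $\mu'\in\{\mu-1,\mu\}$ and $\nu'\in\{\nu-1,\nu\}$ with $-d_{\mu'}>v$ and $d_{\nu'}>v$. These satisfy $\mu'<\nu'$, contradicting the definition of $v$. The right derivative of $\min(-d_\mu,d_\nu)$ is at most $s\dot d_j$, and Eq.~\eqref{eq:d} gives the claim.

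(b) By Lemma~\ref{lem:gain}(a), $m$ solves a linear system with bounded coefficients that are nonnegative off the diagonal. Hence it stays nonnegative. Part (a) gives $\dot v\le\Lambda v$, so $v$ stays zero.

While $d_j>0$, unimodality gives $d_{j-1}\ge0$ and hence $\dot d_j\ge-d_j$. A positive slope therefore stays positive. Under the stated hypothesis it follows that $d_j,d_{j-1}\le0$ on $[0,t]$. Then $e^{t'}d_j(t')$ is nonpositive and nonincreasing on $[0,t]$, and it vanishes at $t$. Thus $d_j\equiv0$ there. Eq.~\eqref{eq:d} now gives successively $d_{j-1}\equiv0$, $d_{j-2}\equiv0$, and so on. Since $m\in\ell^2$, the conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}(i)]
The solution stays nonzero because $\dot m\ge-m$. The leader is the last site with positive slope, so it is nondecreasing. For $t>0$, Lemma~\ref{lem:order}(b) with $j=X+2$ shows that the maximum is attained only at $X$ and possibly $X+1$. Continuity in $\ell^2$ then excludes jumps larger than one.
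\end{proof}

We will also use two elementary bounds for solutions in $\cU$ with $\max_\mu m_\mu\ge c_0>0$:
\begin{equation}
m_\mu\le(1+|\mu-X|)^{-1/2},\qquad |X(t)-X(s)|\le C(c_0)(1+|t-s|).
\label{eq:speed}
\end{equation}
The first follows from unimodality and $\|m\|\le1$. For the second, $\|\dot m\|\le2$, so a leader keeps overlap at least $c_0/2$ for a time $c_0/4$. During that time it remains within distance $4/c_0^2$ of the current leader.

\subsection{Regimes without sequence retrieval}
The following proposition is not used later. It shows why the hypotheses of the theorems are there.

\begin{proposition}\label{prop:no}
The mean-field dynamics has the following properties.
\begin{enumerate}
\item[(a)] If $\Lambda\le1$, then $m(t)\to0$.
\item[(b)] If $\lambda<\lambda_+$ and $\beta$ is large enough, the leader of the solution from $e_0$ never moves.
\item[(c)] If the $\xi^\nu$ are standard Gaussians, the solution from $e_0$ on $\Z$ has $\max_\mu m_\mu=O(t^{-1/4})$.
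\item[(d)] There is an absolute $c>0$ with the following property. On a single cycle of length $p\ge2$, if $1<\Lambda\le2$ and $\Lambda-1\le cb/p^2$, every nonzero nonnegative solution in the unit ball has $m_\mu/\sum_\nu m_\nu\to1/p$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $\tanh^2\sqrt x$ is concave, so Bessel's and Jensen's inequalities give $\|\Phi(h)\|\le\tanh\|h\|$. Thus $\frac{d}{dt}\|m\|\le-\|m\|+\tanh(\Lambda\|m\|)$.

(b) If $m_0=1-\delta$, then $\|m-e_0\|^2\le2\delta$. Hoeffding's inequality gives
\[
\Phi_0\ge\tanh\frac{a-b}2-4\exp\Big(-\frac{(a-b)^2}{16\Lambda^2\delta}\Big).
\]
This exceeds $1-\delta$ if we choose $\delta$ small and then $\beta$ large. Hence $m_0\ge1-\delta$ for all time.

(c) Gaussian integration by parts gives $n=0$. By Eq.~\eqref{eq:duh}, $m(t)$ is a multiple of a Poisson law of mean at least $ct$, and $\|m\|\le1$.

(d) The inequality in (a) shows that eventually $\|h\|^2\le C(\Lambda-1)$. Since $\sum_jd_j=0$, Eq.~\eqref{eq:d} then bounds the growth rate of $\|d\|$ by $\kappa-bg(1-\cos(2\pi/p))+C(\Lambda-1)$. The growth rate of $\sum_\nu m_\nu$ is at least $\kappa-C(\Lambda-1)$. The constants are uniform for $\Lambda\le2$, so $\|d\|/\sum_\nu m_\nu\to0$ when $c$ is small.
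\end{proof}

\section{Self-focusing Dynamics}
\label{sec:focus}
The non-reciprocal dynamics is not a gradient flow. We show that it nevertheless has a strict Lyapunov function on wide unimodal profiles, and that it must leave this region. Throughout the section, $\Lambda>1$ and $m\in\cU$.

\subsection{Wide profiles}
The field $h=Am$ is nonnegative and unimodal, because $(Dh)_j=ad_j+bd_{j-1}$. It obeys
\begin{equation}
\dot h=\Lambda\Phi-h-bD\Phi=\kappa h-bgDh+(1-\theta D)n .
\label{eq:h}
\end{equation}
The operator $1-\theta D$ is a contraction on every $\ell^s$, $s\ge1$. Put
\[
M=\|h\|_\infty,\qquad \rho=\|h\|\le\Lambda,\qquad Q=\sum_\mu h_\mu^4,\qquad L=D^*D=2-S-S^{-1}.
\]
Unimodality gives $\|Dh\|_1=2M$. Combining this with $\|Dh\|_\infty^2\le2\|Dh\|\|Lh\|$ and $\|Dh\|^2=\langle h,Lh\rangle$, we obtain
\begin{equation}
\|Dh\|^2\le2M\|Dh\|_\infty\le2M^2,\qquad \|Dh\|_\infty^3\le8M\|Lh\|^2,\qquad \|Dh\|^2\le\rho\|Lh\| .
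\label{eq:gn}
\end{equation}
The identity $(y-x)(x^3+y^3)=\frac12(y^4-x^4)+\frac12(x+y)(y-x)^3$ and Lemma~\ref{lem:gain}(b) give, for every $\nu$,
\begin{equation}
\sum_{\mu\le\nu}(h_{\mu+1}-h_{\mu-1})n_\mu=\frac w2h_\nu^4+wh_\nu^3(h_{\nu+1}-h_\nu)+O\big(M^2\|Dh\|_\infty^2+M^6\big).
\label{eq:tel}
\end{equation}

When $M$ is small, $Z$ is nearly Gaussian. Let $\chi$ be a standard Gaussian and let $\kappa_0(\rho)=\Lambda\E\sech^2(\rho\chi)-1$. Then $\kappa_0(0)>0$ and $\kappa_0'(\rho)<0$ for $\rho>0$. Integration by parts gives $\kappa_0(\Lambda)=\E[\chi\tanh(\Lambda\chi)]-1<0$, so $\kappa_0$ has a unique zero $\rho_*\in(0,\Lambda)$. Moreover,
\[
w_0(\rho):=-\frac\Lambda3\E(\sech^2)''(\rho\chi)=-\frac{\kappa_0'(\rho)}{3\rho}
\]
is continuous and positive on $[0,\Lambda]$, with $w_0(0)=2\Lambda/3$.

We now use Lindeberg's method and replace the signs by Gaussians one at a time. For the functions $f$ considered here, replacing $\xi^\mu$ changes $\E f(Z)$ by $\frac1{12}h_\mu^4\E f^{(4)}(Z')+O(h_\mu^6)$, where $Z'$ is the sum of the other terms. The same replacement gives $\E f^{(4)}(Z')=\E f^{(4)}(\rho\chi)+O(M^2)$. Therefore
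\begin{equation}
\begin{gathered}
\kappa=\kappa_0(\rho)+O(M^2),\qquad w=w_0(\rho)+O(M^2),\\
\Lambda\E\log\cosh Z-\Lambda\E\log\cosh(\rho\chi)=\big(\tfrac14w_0(\rho)+O(M^2)\big)Q .
\end{gathered}
\label{eq:lind}
\end{equation}
In particular, for small $M$ we have $w\ge c$ and $ch_\mu^3\le n_\mu\le Ch_\mu^3$.

The residual
\[
R=\kappa h+n-\frac\theta2Lh,\qquad r=\|R\|\le C,
\]
measures the imbalance between gain and diffusion. The next lemma says that they cannot balance in a wide unimodal profile.

\begin{lemma}\label{lem:coer}
If $\rho\ge\rho_*/2$ and $M$ is small enough, then $|\kappa|\le C(r+M^2)$ and $M^5+\|Lh\|^2\le Cr^2$. Consequently $\|Dh\|_\infty\le Cr^{4/5}$ and $\|Dh\|^2\le Cr^{6/5}$.
\end{lemma}

\begin{proof}
Pairing $R$ with $h$ gives the bound on $\kappa$. Pairing it with $Lh$ and using Eq.~\eqref{eq:gn} gives
\[
\frac\theta2\|Lh\|^2\le r\|Lh\|+C(r+M^2)\|Dh\|^2+CM^6\le Cr\|Lh\|+CM^{10/3}\|Lh\|^{2/3}+CM^6 .
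\]
By Young's inequality, $\|Lh\|^2\le C(r^2+M^5)$.

It remains to exclude $r\le\eps M^{5/2}$ for a small constant $\eps\le1$. In that case
\[
\|Lh\|^2\le CM^5,\qquad \|Dh\|_\infty\le CM^2,\qquad \|Dh\|^2\le CM^3,\qquad |\kappa|\le CM^2 .
\]
Multiply $R_\mu$ by $h_{\mu+1}-h_{\mu-1}$ and sum over $\mu\le\nu$. The result has modulus at most $2r\|Dh\|\le C\eps M^4$. The two linear terms telescope to $\kappa h_\nu h_{\nu+1}+\frac\theta2(h_{\nu+1}-h_\nu)^2$. Together with Eq.~\eqref{eq:tel}, this yields
\begin{equation}
\kappa h_\nu^2+\frac w2h_\nu^4+\frac\theta2(h_{\nu+1}-h_\nu)^2=O\big((\eps+M)M^4\big).
\label{eq:first}
\end{equation}
At a maximum of $h$ we have $|h_{\nu+1}-h_\nu|\le(Lh)_\nu\le CM^{5/2}$. Hence $\kappa=-\frac12wM^2+O((\eps+M)M^2)$.

Let $I=\{\nu:0.6M\le h_\nu\le0.8M\}$, and take $\eps$ and $M$ small. On $I$, Eq.~\eqref{eq:first} gives $(h_{\nu+1}-h_\nu)^2\ge cM^4$. Thus $|I|\le C/M$ and $\sum_Ih_\nu^2\le CM$. Off $I$ we have $|h_\nu^2-M^2/2|\ge0.14M^2$, so $|\kappa h_\nu+n_\nu|\ge cM^2h_\nu$. Since $\|\kappa h+n\|\le r+\|Lh\|\le CM^{5/2}$, we also get $\sum_{\nu\notin I}h_\nu^2\le CM$. Therefore $\rho^2\le CM$, which is impossible for small $M$. The last two bounds of the lemma follow from Eq.~\eqref{eq:gn}.
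\end{proof}

\subsection{An effective free energy}
Let $F_0(\rho)=\rho^2/2-\Lambda\E\log\cosh(\rho\chi)$. Since $F_0'=-\rho\kappa_0$, its minimum is at $\rho_*$. Define
\[
E=\frac{\rho^2}2-\Lambda\E\log\cosh Z+\frac\theta4\|Dh\|^2+\frac B2\|Lh\|^2-F_0(\rho_*).
\]

\begin{lemma}\label{lem:energy}
There is $B>0$ such that, if $\rho\ge\rho_*/2$ and $M$ is small enough, then
\[
\dot E\le-r^2/4,\qquad E\ge-CM^2,\qquad E+cQ\le Cr^{6/5}.
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:lind},
\[
E=F_0(\rho)-F_0(\rho_*)+\frac\theta4\|Dh\|^2+\frac B2\|Lh\|^2-\big(\tfrac14w_0+O(M^2)\big)Q .
\]
Also $0\le F_0(\rho)-F_0(\rho_*)\le C\kappa_0(\rho)^2\le C(r^2+M^4)$. The last two claims now follow from Lemma~\ref{lem:coer} and $Q\le CM^2$.

Let $F$ be the sum of the first three terms in the definition of $E$. Its gradient in $h$ is $-R$. Let $K=(S-S^{-1})/2$, which is skew and commutes with $L$. Since $D=L/2-K$, Eq.~\eqref{eq:h} is equivalent to
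\[
\dot h=(1-\theta D)R+\theta Kh-\frac{\theta^2}2DLh .
\]
Using $\langle R,DR\rangle=\frac12\|DR\|^2$ and $\langle R,Kh\rangle=\langle n,Kh\rangle$, we find
\begin{align*}
\dot F&=-r^2+\frac\theta2\|DR\|^2-\theta\langle n,Kh\rangle+\frac{\theta^2}2\langle R,DLh\rangle\\
&\le-\frac{r^2}2+C\big(\|DLh\|^2+\kappa^2\|Dh\|^2+\|Dn\|^2+|\langle n,Kh\rangle|\big).
\end{align*}
Eq.~\eqref{eq:h} also gives
\[
\frac12\frac d{dt}\|Lh\|^2\le\kappa\|Lh\|^2-\frac{bg}2\|DLh\|^2+\|DLh\|\|Dn\| .
\]
For a sufficiently large constant $B$, it follows that
\[
\dot E\le-\frac{r^2}2+C\big(\kappa^2\|Dh\|^2+|\kappa|\|Lh\|^2+\|Dn\|^2+|\langle n,Kh\rangle|\big).
\]
We estimate the four terms by Lemma~\ref{lem:coer}, by $\|Lh\|\le C\min(r,M)$, and by Eq.~\eqref{eq:tel} with $\nu\to\infty$. Up to constants, they are at most
\[
M^2r^2+M^6,\qquad Mr^2,\qquad M^6,\qquad M^2r^{8/5}+M^6,
\]
respectively. Since $M\le Cr^{2/5}$, each is at most $CMr^2$. This proves the first claim for small $M$.
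\end{proof}

\subsection{Escape from the wide regime}
Once $E$ is negative, it prevents further spreading. We must still exclude a profile that spreads while $E$ decreases to zero from above. For this we adapt the logarithmic growth argument for the heat equation with critical Fujita exponent \cite{hayakawa}, which in one dimension is the cubic case.

\begin{lemma}\label{lem:escape}
There is $\eta>0$ such that for every $\iota>0$ there is $T(\iota)<\infty$ with the following property. No solution in $\cU$ with $M(0)\ge\iota$ satisfies $M\le\eta$ throughout $[0,T(\iota)]$.
\end{lemma}

\begin{proof}
Take $\eta$ small enough for the preceding estimates, and consider a time interval starting at $0$ on which $M\le\eta$. Since $\dot h\ge-h$, we always have $M(t)\ge e^{-(t-s)}M(s)$ for $s\le t$.

\emph{Step 1: the norm reaches $\rho_*/2$.} While $\rho\le\rho_*/2$, Eq.~\eqref{eq:lind} gives $\kappa\ge c$. Since $n\ge0$, Eq.~\eqref{eq:duh} gives $M(t)\ge c\iota e^{ct}(1+t)^{-1/2}$. This can last only for a time bounded in terms of $\iota$. Furthermore, $\frac12\frac d{dt}\rho^2=\kappa\rho^2+O(M^2)$ is positive at $\rho=\rho_*/2$ if $\eta$ is small. After shifting time and decreasing $\iota$, we may assume that $\rho\ge\rho_*/2$ throughout.

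\emph{Step 2: the free energy reaches zero.} Suppose that $E>0$ on $[0,\tau)$, with $\tau\ge4$. Lemma~\ref{lem:energy} gives
\[
\dot E\le-cE^{5/3},\qquad \frac d{dt}E^{1/3}\le-cr^{6/5}\le-cQ .
\]
Thus $E(t)\le Ct^{-3/2}$ and $\int_0^\tau Q\le C$. The first bound and Lemma~\ref{lem:coer} imply
\begin{equation}
\int_{\tau/2}^\tau M^5\,dt\le CE(\tau/2)\le C\tau^{-3/2}.
\label{eq:upper}
\end{equation}
By Eq.~\eqref{eq:h} and H\"older's inequality, $\frac d{dt}\log\rho\le\kappa+CQ$. The second bound therefore implies $\Gamma\ge-C$ on $[0,\tau]$.

Translate so that $X(0)=0$, and put $\vartheta(s)=b\int_0^sg$, which lies between $cs$ and $Cs$. By Eq.~\eqref{eq:duh}, $m(s)$ dominates $c\iota e^{\Gamma(s)}$ times the Poisson law of mean $\vartheta(s)$. That law has mass at least $3/4$ within $2\sqrt{\vartheta(s)}$ of its mean. Since $n_\mu\ge cm_{\mu-1}^3$, H\"older's inequality gives, for $s\ge1$,
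\[
\sum_{|\mu-1-\vartheta(s)|\le2\sqrt{\vartheta(s)}}n_\mu(s)\ge c\iota^3e^{3\Gamma(s)}/s .
\]
The operator $\Pi_{s,t}$ carries at least $3/4$ of this mass to within $4\sqrt{\vartheta(t)}$ of $1+\vartheta(t)$. Summing Eq.~\eqref{eq:duh} over that window yields, for $2\le t\le\tau$,
\[
M(t)\ge\frac{c\iota^3}{\sqrt t}\int_1^te^{\Gamma(t)+2\Gamma(s)}\frac{ds}s\ge\frac{c\iota^3\log t}{\sqrt t}.
\]
Comparison with Eq.~\eqref{eq:upper} gives $\iota^3\log(\tau/2)\le C$. Hence $E\le0$ after a time bounded in terms of $\iota$.

\emph{Step 3: escape.} During the next unit of time, $M$ is bounded below in terms of $\iota$. Since $\dot E\le-cM^5$, we obtain $E\le-c(\iota)<0$ from then on. The bound $E\ge-CM^2$ keeps $M$ bounded below, so $E$ decreases at a rate bounded below in terms of $\iota$. Because $E\ge-C\eta^2$, this too can last only for a bounded time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}(ii)]
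By Lemma~\ref{lem:escape}, $M$ exceeds $\eta$ at some time. Every later excursion below $\eta$ lasts at most $T(\eta)$. From that time on,
\[
\max_\mu m_\mu\ge M/\Lambda\ge c_*:=\eta e^{-T(\eta)}/\Lambda .\qedhere
\]
\end{proof}

The same argument applies to a solution in $\cU$ that is defined for all real $t$ and has $\inf_tM>0$. Such a solution exceeds $\eta$ at arbitrarily negative times, so it satisfies $\max_\mu m_\mu\ge c_*$ at all times.

\subsection{Propagation}
A localized profile could still be pinned to one pattern. The next lemma excludes this and completes the proof of Theorem~\ref{thm:mf}.

\begin{lemma}\label{lem:move}
Let $a\le\max(1,b)$ and $c_0>0$. There is $T_1$ such that no solution in $\cU$ with $\max_\mu m_\mu\ge c_0$ keeps the same leader for a time $T_1$.
\end{lemma}

\begin{proof}
Otherwise, center longer and longer such intervals at time $0$, and translate the leader to $0$. The functions $m_\mu,\Phi_\mu,g$ are uniformly Lipschitz in time, so along a subsequence each converges locally uniformly on $\mathbb R$. The limits satisfy $\dot m_\mu=-m_\mu+\Phi_\mu$, Lemma~\ref{lem:gain}(a), and $\Phi_\mu\le\tanh h_\mu$. The profile is unimodal with a maximum $m_0\ge c_0$, and $0\le m_\mu\le(1+|\mu|)^{-1/2}$. We use only these properties.

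Since $\dot m_\nu\ge-m_\nu+cm_{\nu-1}$, we have $\inf_tm_\nu>0$ for each $\nu\ge0$. For large $k$, the sum $W=\sum_{\nu\ge k}2^{-\nu}m_\nu$ is bounded above and away from zero, and
\[
\dot W\ge\big[-1+(g-C/k)(a+b/2)\big]W .
\]
Let $\bar g=\limsup_{T\to\infty}T^{-1}\int_{-T}^0g>0$. Integrating and letting $k\to\infty$ gives $(a+b/2)\bar g\le1$. Thus $a\bar g<1$.

Fix $k$ large and $\mu\le-k$. We show by induction that $m_\nu\ge m_\mu$ at all times for every $\nu\ge\mu$. Assume this for $\nu-1$ and let $y=m_\mu-m_\nu$. Since $m_{\nu-1}\ge m_\mu\ge m_{\mu-1}$, we have $h_\mu-h_\nu\le ay$. If $h_\nu\ge h_\mu$, then $\dot y\le-y$. Otherwise both fields are at most $\Lambda k^{-1/2}$. In either case,
\[
\dot y\le[-1+a(g+C/k)]y\qquad\text{whenever }y>0 .
\]
As $y$ is bounded and $a(\bar g+C/k)<1$, integration from $t=-\infty$ gives $y\le0$. This completes the induction. Since $m_\nu\to0$ as $\nu\to\infty$, we conclude that $m_\mu\equiv0$.

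There is therefore a first site $\mu\le0$ with $m_\mu\not\equiv0$, and $h_\mu=am_\mu$. If $a\le1$, then $\dot m_\mu\le-m_\mu+\tanh m_\mu$, which has no nonzero bounded nonnegative solution on $\mathbb R$. If $a\le b$, repeat the induction at this site. Now $h_\nu\ge bm_{\nu-1}\ge am_\mu=h_\mu$, so $\dot y\le-y$ and again $m_\mu\equiv0$. Both cases are contradictory.
\end{proof}

\section{Stability of the Moving Profile}
\label{sec:stab}
From now on we assume the hypotheses on $a,b,q$ of Theorem~\ref{thm:net}.

\subsection{Damping away from the peak}
Small overlaps far from the leader grow at rate at most $\kappa$, up to cubic terms. We show that the presence of the peak makes $\kappa$ negative on average. The proof uses a discrete entropy inequality of the kind familiar from monotone difference schemes \cite{crandall}. This is the only place where $\Lambda\le3/2$ is needed.

\begin{lemma}\label{lem:damp}
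For every $c_0>0$ there is $T_0$ such that $\Gamma(t+T_0)-\Gamma(t)\le-1$ along every solution in $\cU$ with $\max_\mu m_\mu\ge c_0$.
\end{lemma}

\begin{proof}
For $u\ge0$ write $x=\tanh u$. Let $\varphi(u)=\tanh u\,\sech^{2/3}u$ while $x^2\le3/5$, and continue it as a constant. Then $\varphi$ is $C^1$ and nondecreasing, with
\[
\omega:=x\varphi'/\varphi=(1-5x^2/3)_+ .
\]
It is concave, because $\varphi''/\varphi=-4+40x^2/9<0$ for $0<x^2<3/5$. Also $\varphi'(0)=1$.

For $u=h_\mu>0$, Lemma~\ref{lem:gain}(c) gives
\begin{align*}
\frac{\varphi'(u)(\Lambda\Phi_\mu-u)}{\varphi(u)}-\kappa
&=1-\frac{\omega u}x-\Lambda\E\big[(1+x^2-\omega)Y-2x^2Y^2\big]\\
&\ge1-\frac{\omega u}x-\Lambda\frac{(1+x^2-\omega)^2}{8x^2}.
\end{align*}
If $x^2\le3/5$, the last subtracted term is $8\Lambda x^2/9\le4x^2/3$. The series $u/x=\sum_{k\ge0}x^{2k}/(2k+1)$ gives $1-\omega u/x\ge4x^2/3+16x^4/45$. If $x^2\ge3/5$, then $\omega=0$ and the last subtracted term is at most $8\Lambda/15\le4/5$. In both cases,
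\begin{equation}
\varphi'(h_\mu)(\Lambda\Phi_\mu-h_\mu)\ge\big(\kappa+\tfrac15\tanh^4h_\mu\big)\varphi(h_\mu).
\label{eq:point}
\end{equation}

At a fixed time, Lemma~\ref{lem:gain}(a) lets us write $\Phi_\mu=f(h_\mu)$, with $f$ nondecreasing, $1$-Lipschitz and $f(0)=0$. Let $\psi(u)=\int_0^u\varphi'\,df$, so that $0\le\psi(u)\le u$. Since $\varphi'$ is nonincreasing,
\begin{equation}
\varphi'(h_\mu)(\Phi_\mu-\Phi_{\mu-1})\le\psi(h_\mu)-\psi(h_{\mu-1}).
\label{eq:flux}
\end{equation}

Translate so that $t=0$ and $X(0)=0$, and let $H=\sum_{|\mu|\le\ell}\varphi(h_\mu)$ with $\ell$ large. By Eq.~\eqref{eq:speed}, the leader stays in $[0,\ell/2]$ for a time $T_0=c\ell$. During this time $c\le H\le C\sqrt\ell$, $h_{X+1}\ge bc_0$ and $h_\ell\le C/\sqrt\ell$. Eqs.~\eqref{eq:h}, \eqref{eq:point} and \eqref{eq:flux} give
\[
\dot H\ge\kappa H+c-bh_\ell\ge\kappa H+c/2 .
\]
Dividing by $H$ and integrating gives $\Gamma(T_0)\le C+\frac12\log\ell-c\sqrt\ell$. This is at most $-1$ for large $\ell$.
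\end{proof}

\subsection{An attracting set}
An \emph{$\eps$-orbit} is an absolutely continuous path $y$ with $\|y\|\le2$ and $\|\dot y+y-\Phi(Ay)\|\le\eps$ almost everywhere. Its index set may be $\Z$ or a union of cycles, and its coordinates may have either sign. We define $\Gamma$ along $y$ as before. We write $|\mu|$ for the distance from a marked site $0$ along its cycle, and set $|\mu|=\infty$ on the other cycles.

\begin{lemma}\label{lem:compact}
Given $C_1,\gamma>0$, there is $\delta_0>0$ with the following property. Let $y^k$ be $\eps_k$-orbits on $[-s_k,0]$, where $\eps_k\to0$ and $s_k\to\infty$. Suppose that their marked cycles are $\Z$ or have lengths tending to infinity, and that
\begin{enumerate}
\item[(H1)] $\Gamma(t)-\Gamma(s)\le C_1-\gamma(t-s)$ for $s\le t$, along each $y^k$;
\item[(H2)] for every $T$ there is $\ell$ such that $|y^k_\mu(t)|\le\delta_0$ for $|\mu|>\ell$, $-T\le t\le0$ and all large $k$.
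\end{enumerate}
Then a subsequence converges in $\ell^2$, at every $t\le0$, to a solution of Eq.~\eqref{eq:mf} on $\Z$. Here growing neighborhoods of the marked site are identified with intervals of $\Z$, and the norm outside them tends to zero.
\end{lemma}

\begin{proof}
Let $z(t)=\lim_{\ell\to\infty}\limsup_k\|1_{|\mu|>\ell}\,y^k(t)\|\le2$. Apply Eq.~\eqref{eq:duh} from time $-T$, with an additional forcing of norm at most $\eps_k$. By (H2) and Lemma~\ref{lem:gain}(b), for $-T\le s\le t\le0$,
\[
\|1_{|\mu|>2\ell}\,\Pi_{s,t}n(s)\|\le C\delta_0^2\|1_{|\mu|>\ell-1}\,y^k(s)\|+o(1)\qquad(\ell\to\infty).
\]
The $o(1)$ accounts for Poisson displacements larger than $\ell$, and is uniform in $k$. By (H1) and the reverse Fatou lemma,
\[
z(t)\le2e^{C_1-\gamma(t+T)}+C\delta_0^2e^{C_1}\gamma^{-1}\sup_{s\le0}z(s).
\]
Letting $T\to\infty$ shows that $z\equiv0$ if $\delta_0$ is small. The coordinates are uniformly Lipschitz, so a subsequence converges coordinatewise, and hence in $\ell^2$. Since $\Phi$ is Lipschitz, the limit solves Eq.~\eqref{eq:mf}.
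\end{proof}

Let $m^q$ be the solution on $\Z$ from $qe_0$, and put $t_0=q/8$. At time $t_0$, pattern $0$ leads all others by at least $q/2$. Let $\cA\subset\cU$ consist of
\begin{itemize}
\item all translates of $m^q(t)$ with $t\ge t_0$, and
\item all values of solutions in $\cU$ that are defined on $\mathbb R$ and have $\inf_t\max_\mu m_\mu>0$.
\end{itemize}
This set is forward invariant. By Sect.~\ref{sec:focus}, there is $c_0>0$ with $\max_\mu m_\mu\ge c_0$ on $\cA$. Fix the corresponding times $T_0$ and $T_1$ of Lemmas~\ref{lem:damp} and \ref{lem:move}.

The set $\cA$ is compact up to translation. Indeed, take a sequence of its elements with leader $0$. Either a subsequence comes from a bounded time interval of $m^q$, or the elements have histories in $\cA$ of diverging length. In the second case, Lemma~\ref{lem:damp} gives (H1) and Eq.~\eqref{eq:speed} gives (H2). The limit in Lemma~\ref{lem:compact} lies in $\cU$ and has height at least $c_0$ for $t\le0$. By Theorem~\ref{thm:mf}(ii), its values belong to $\cA$.

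Compactness and Lemma~\ref{lem:order}(b) imply that for each $\eta_1>0$ there is $c_1>0$ such that, on $\cA$,
\begin{equation}
h_j+h_{j-1}\ge\eta_1\quad\Longrightarrow\quad |d_j|+(d_{j-1})_+\ge c_1 .
\label{eq:strict}
\end{equation}
Here we used that such sites $j$ lie within bounded distance of the leader.

Now suppose that the marked cycle has length $p_1$. Let $\cA_{p_1}$ consist of the profiles in $\cA$, truncated to distance less than $p_1/2$ from their leader and placed anywhere on this cycle. By compactness, a trajectory in $\cA$ of bounded duration, truncated around its initial leader, is an $o(1)$-orbit as $p_1\to\infty$. Gronwall's inequality gives the following tracking property.
\begin{quote}
(T) An $\eps$-orbit within $\delta$ of $\cA_{p_1}$ at time $s$ stays, on $[s,s+T]$, within $C_T(\delta+\eps+o(1))$ of a truncated trajectory in $\cA$.
\end{quote}

\begin{proposition}\label{prop:trap}
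For every sufficiently small $\delta>0$ there are $\eps>0$ and $p_0$ with the following property. If $p_1\ge p_0$, every $\eps$-orbit with $\|y(0)-qe_0\|\le\eps$ stays within $\delta$ of $\cA_{p_1}$ from time $t_0$ on, for as long as it is defined.
\end{proposition}

\begin{proof}
Otherwise, take counterexamples with $\eps\to0$ and $p_1\to\infty$. Stop each at the first time after $t_0$ when its distance from $\cA_{p_1}$ equals $\delta$. These times diverge, by Gronwall's inequality. Shift them to $0$, and mark a site carrying the largest coordinate at that time.

Since $g$ is Lipschitz in $h$, property (T) and Lemma~\ref{lem:damp} show that $\Gamma$ drops by at least $1/2$ on every interval of length $T_0$, provided $\delta$ is small. So (H1) holds with $\gamma=1/(2T_0)$ and with $C_1$ independent of $\delta$.

To verify (H2), take $\delta<\frac12\min(\delta_0,c_0/4)$. By Eq.~\eqref{eq:speed}, the coordinates of modulus above $\min(\delta_0,c_0/4)$ form a set of bounded diameter at each time. The largest coordinate remains in this set for a fixed positive time, so the set moves at bounded speed. This gives (H2).

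Lemma~\ref{lem:compact} now gives a solution $u$ on $\Z$ for $t\le0$. It satisfies (H1), stays within $\delta$ of $\cA$, and has $u(0)\notin\cA$. We obtain a contradiction by showing that $u(t)\in\cU$ for all $t\le0$. Indeed, its height is at least $c_0-\delta$, so this forces $u(0)\in\cA$.

First, $u(t)=\int_{-\infty}^te^{-(t-s)}\Phi(Au(s))\,ds$, so $\|u\|\le1$.

Next, let $z=\sup_\mu(-u_\mu)\in[0,\delta]$. We have $-h_\mu\le\Lambda z$ at every site. Lemma~\ref{lem:gain}(a) therefore gives $\dot z\le(\kappa+C\delta^2)z$ when $z>0$. If $C\delta^2<\gamma$, integration from $-\infty$ using (H1) gives $z=0$.

Finally, the defect of unimodality satisfies $v\le2\delta$. Choose $\eta_1$, independently of $\delta$, so that $h_j+h_{j-1}\le2\eta_1$ implies $\Lambda|G_j-g|\le\gamma/2$. When $v>0$, take $j$ and $s$ from Lemma~\ref{lem:order}(a).
\begin{itemize}
\item If $h_j+h_{j-1}\le2\eta_1$, then $\dot v\le(\kappa+\gamma/2)v$.
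\item Otherwise, apply Eq.~\eqref{eq:strict} to an element of $\cA$ within $\delta$ of $u$. Since $|d_j|=v\le2\delta$, for small $\delta$ we get $d_{j-1}\ge c_1-6\delta\ge c_1/2>v$. Hence $s=-1$, and
\[
\dot v\le-v+G_j(2a\delta-bc_1/2)\le-v\le\kappa v .
\]
\end{itemize}
Integration from $-\infty$ using (H1) gives $v=0$, as required.
\end{proof}

\section{Glauber Dynamics}
\label{sec:glauber}
It remains to show that thermal noise and interference between patterns act as a small forcing in $\ell^2$. The next lemma holds for all $a\ge0$ and $b>0$. With Gronwall's inequality, it also justifies Eq.~\eqref{eq:mf} on bounded time intervals at every positive temperature.

\begin{lemma}\label{lem:noise}
For every $\eps>0$ there are $\alpha_0,c>0$ such that the following holds for large $N$, $p\le\alpha_0N$ and the cue of Theorem~\ref{thm:net}. With probability at least $1-e^{-cN}$, the overlap vector stays, up to time $e^{cN}$, within $\eps$ of an $\eps$-orbit $y$ with $\|y(0)-qe_0\|\le\eps$.
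\end{lemma}

\begin{proof}
It suffices to prove the claim for small $\eps$, with $C\eps$ in place of $\eps$. Let $\xi_i\in\{\pm1\}^p$ collect the pattern entries at spin $i$. For small $\alpha_0$, the standard singular value bound \cite[Thm.~4.6.1]{vershynin} gives, with probability at least $1-2e^{-cN}$,
\begin{equation}
\sum_i(\xi_i\cdot z)^2\le2N\|z\|^2\qquad\text{for all }z\in\mathbb R^p .
\label{eq:op}
\end{equation}
On this event $\|m\|\le\sqrt2$, and $\Phi_N(h)=N^{-1}\sum_i\xi_i\tanh(\xi_i\cdot h)$ is $2$-Lipschitz.

For fixed $h$ and a fixed unit vector $z$, the variables $(\xi_i\cdot z)\tanh(\xi_i\cdot h)$ are independent and uniformly sub-Gaussian. Hence $|z\cdot(\Phi_N(h)-\Phi(h))|>\eps$ has probability at most $2e^{-cN\eps^2}$. Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^p$, and an $\eps$-net of the ball $\|h\|\le2\Lambda$, of size at most $(C/\eps)^p$. For small $\alpha_0$ this gives
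\[
\sup_{\|h\|\le2\Lambda}\|\Phi_N(h)-\Phi(h)\|\le C\eps
\]
outside an event of exponentially small probability. The same argument for the variables $(\xi_i\cdot z)\sigma_i(0)$ gives $\|m(0)-qe_0\|\le C\eps$.

Condition on patterns and a cue satisfying these bounds. Omitting the self-coupling changes each argument of $\tanh$ by at most $\Lambda\alpha_0$. By Eq.~\eqref{eq:op}, this changes the drift of $m$ by at most $\sqrt2\Lambda\alpha_0$ in norm. Consequently
\[
dm=\big(-m+\Phi(Am)+f\big)dt+d\cM,\qquad \|f\|\le C\eps,\qquad \cM=\frac1N\sum_i\xi_i\cM_i ,
\]
where $\cM_i$ is the martingale part of $\sigma_i$. The $\cM_i$ have jumps of size $2$ and never jump together. On a unit time interval, each has increments of modulus at most $4$ and predictable quadratic variation at most $4$.

Fix such an interval and a unit vector $z$. By Eq.~\eqref{eq:op}, the spins with $|\xi_i\cdot z|>16/\eps$ contribute at most $\eps/2$ to any increment of $z\cdot\cM$. The other spins contribute a martingale with jumps at most $\Delta=32/(\eps N)$ and predictable variation at most $V=8/N$. Bernstein's inequality for martingales \cite{geer} states that such a martingale reaches $x>0$ with probability at most $\exp[-x^2/(2(V+\Delta x))]$. For $x=\eps/2$ this equals $e^{-N\eps^2/192}$.

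Take a union bound over both signs, the $1/2$-net, and $e^{cN}$ consecutive unit intervals, with $c$ and $\alpha_0$ small. Outside an event of exponentially small probability, all increments of $\cM$ within these intervals have norm at most $C\eps$. Integration by parts on each interval then bounds $\mathcal E(t)=\int_0^te^{-(t-s)}d\cM(s)$ by $C\eps$ in norm. The path $y=m-\mathcal E$ satisfies $\dot y=-y+\Phi(Am)+f$, so it is a $C\eps$-orbit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
The states of $\cA$ whose maximum is attained at both $0$ and $1$ form a compact set. At such a state $\dot d_1=G_1bd_0>0$ and $d_2<0$, so pattern $1$ is the only maximum immediately afterwards. By compactness, there is $c_2\in(0,q/8]$ such that each new leader of a trajectory in $\cA$ attains a lead of at least $4c_2$ over all other patterns.

Let $c_3>0$ be much smaller than $c_0$ and $c_2e^{-2\Lambda T_1}$. Choose $\delta$, then $\eps$ and $p_0$, then $\alpha_0$, using (T), Proposition~\ref{prop:trap} and Lemma~\ref{lem:noise}. On an event of probability at least $1-e^{-cN}$, the network is then within $c_3$ of some truncated trajectory in $\cA$ on each interval of length $2T_1$ inside $[t_0,e^{cN}]$.

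At time $t_0$, the overlap $m_0$ exceeds the moduli of all other overlaps by at least $2c_2$. Suppose the same holds for $m_k$ at time $t_k$, and let $u$ be the trajectory that tracks the network on $[t_k,t_k+2T_1]$. Initially $u$ has leader $k$, with a lead of at least $c_2$. By Lemma~\ref{lem:move}, there is $t_{k+1}\le t_k+2T_1$ at which $u$ has leader $k+1$, with a lead of at least $4c_2$. The network then has a lead of at least $2c_2$, which continues the induction. Since $\|\dot u\|\le2$, the interval $t_{k+1}-t_k$ is bounded below.

For the last assertion, let $d=Du$ on $[t_k,t_{k+1}]$. Since $\dot d_k\ge-d_k$, we have $d_k\ge c_2e^{-2T_1}$. The quantity
\[
z=(-d_{k+1})_++(-d_{k+2})_+=\max(u_k,u_{k+1})-u_{k+2}
\]
satisfies $\dot z\le\Lambda z$, by Eq.~\eqref{eq:d} and $d_k\ge0$. As $z(t_{k+1})\ge4c_2$, we get $z\ge4c_2e^{-2\Lambda T_1}$ throughout the interval. By unimodality, all patterns other than $k$ and $k+1$ trail the maximum of $u$ by more than $2c_3$. The maximum of the network is therefore attained only at $k$ or $k+1$, and it is at least $c_0-c_3$. Decreasing $c$ completes the proof.
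\end{proof}

\section{Conclusions}
\label{sec:concl}
A multi-step program does not need a clock, a delay line or a slow auxiliary variable to be executed in order. For unbiased binary patterns, the original non-reciprocal Hebbian rule limits the spreading that asynchrony produces. In the temperature range of Theorem~\ref{thm:net}, the resulting peak also damps the distant overlaps. A single cycle with a number of steps proportional to $N$ can then be traversed exponentially many times. Proposition~\ref{prop:no}(d) shows that close to the critical temperature it is the short cycles that dissolve into a uniform mixture.

The retrieved state overlaps with several neighboring patterns at once. A formal estimate, which we do not prove, follows by setting $R=0$ in the continuum. It gives $h_\mu\propto\sech(k(\mu-X))$ with $k=w_0(\rho_*)\rho_*^2/(2\theta)$, which tends to $1/(6\theta)$ at low temperature. For purely forward couplings, the width at half maximum would be about sixteen patterns. This may explain why simulations with a handful of patterns see only mixtures.

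Several questions remain open. Our constants come partly from compactness, and we have no numerical value for $\alpha_0$. We have not proved convergence to a unique traveling wave, and zero temperature is not covered. Extending Theorem~\ref{thm:net} to the whole range of Theorem~\ref{thm:mf}(iii) would require only Lemma~\ref{lem:damp} for $\Lambda>3/2$. Finally, a depinning transition must separate the regimes of Theorem~\ref{thm:mf}(iii) and Proposition~\ref{prop:no}(b). It is the natural many-pattern counterpart of the fold line of Ref.~\cite{xue}, and its critical dynamics is still to be determined.

\begin{thebibliography}{99}
\bibitem{hopfield} J.~J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79, 2554 (1982).
\bibitem{amari} S.-I. Amari, Learning patterns and pattern sequences by self-organizing nets of threshold elements, IEEE Trans. Comput. C-21, 1197 (1972).
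\bibitem{during} A. D\"uring, A.~C.~C. Coolen and D. Sherrington, Phase diagram and storage capacity of sequence processing neural networks, J. Phys. A 31, 8607 (1998).
\bibitem{hertz} J. Hertz, A. Krogh and R.~G. Palmer, \emph{Introduction to the Theory of Neural Computation}, Addison-Wesley (1991).
\bibitem{nishimori} H. Nishimori, T. Nakamura and M. Shiino, Retrieval of spatio-temporal sequence in asynchronous neural network, Phys. Rev. A 41, 3346 (1990).
\bibitem{sompolinsky} H. Sompolinsky and I. Kanter, Temporal association in asymmetric neural networks, Phys. Rev. Lett. 57, 2861 (1986).
\bibitem{kleinfeld} D. Kleinfeld, Sequential state generation by model neural networks, Proc. Natl. Acad. Sci. USA 83, 9469 (1986).
\bibitem{buhmann} J. Buhmann and K. Schulten, Noise-driven temporal association in neural networks, Europhys. Lett. 4, 1205 (1987).
\bibitem{herron} L. Herron, P. Sartori and B. Xue, Robust retrieval of dynamic sequences through interaction modulation, arXiv:2211.17152.
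\bibitem{gokmen} D.~E. G\"okmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli and V. Vitelli, Inertial asynchronous computation, arXiv:2607.21965.
\bibitem{kumar} A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale, Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks, arXiv:2605.24611.
\bibitem{aguilera} M. Aguilera and D. De Martino, Storing infinite dynamical attractors in nonreciprocal associative neural networks, arXiv:2609.07341.
\bibitem{xue} S. Xue, M. Maghrebi, G.~I. Mias and C. Piermarocchi, Critical dynamics and cyclic memory retrieval in non-reciprocal Hopfield networks, SciPost Phys. 19, 100 (2025), arXiv:2501.00983.
\bibitem{gillett} M. Gillett, U. Pereira and N. Brunel, Characteristics of sequential activity in networks with temporally asymmetric Hebbian learning, Proc. Natl. Acad. Sci. USA 117, 29948 (2020).
\bibitem{griniasty} M. Griniasty, M.~V. Tsodyks and D.~J. Amit, Conversion of temporal correlations between stimuli to spatial correlations between attractors, Neural Comput. 5, 1 (1993).
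\bibitem{coolen} A.~C.~C. Coolen and Th.~W. Ruijgrok, Image evolution in Hopfield networks, Phys. Rev. A 38, 4253 (1988).
\bibitem{mallet} J. Mallet-Paret and H.~L. Smith, The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems, J. Dynam. Differential Equations 2, 367 (1990).
\bibitem{hayakawa} K. Hayakawa, On nonexistence of global solutions of some semilinear parabolic differential equations, Proc. Japan Acad. 49, 503 (1973).
\bibitem{crandall} M.~G. Crandall and A. Majda, Monotone difference approximations for scalar conservation laws, Math. Comp. 34, 1 (1980).
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).
\bibitem{geer} S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, Ann. Statist. 23, 1779 (1995).
\end{thebibliography}

\end{document}
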